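# Continuous Time Jump Markov Games: A Discrete-Event Implementation of Randomized Strategies

Claude

*Autonomous unpublished manuscript*

A randomized strategy in a continuous time jump Markov decision process or game averages the transition rates of several actions at every instant. This paper determines when it can be replaced exactly by a mixed strategy, which uses one action at a time. Players observe states and jump times, but not each other's actions. The results are as follows.

(i) For one controller, and for games whose total jump intensity is additive over the players, every randomized strategy has an equivalent mixed strategy. The spaces are Borel and the intensities are bounded at each state. A stationary policy needs at most one switch between jumps.

(ii) A finite discounted game model has mixed equilibria for all rewards and initial states if and only if its total intensity is additive.

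(iii) For finite discounted zero-sum games whose local matrix games have unique solutions, we give a necessary and sufficient condition for a player to have an optimal mixed strategy. When it fails, the least possible loss with $\lambda$ switches per unit time has order $1/\lambda$.

(iv) Discounted games with Borel states, finite action sets, bounded data, absolutely continuous transitions, and action-independent total intensity have equilibria that depend only on the current state and the time since the last jump. This can fail when one player controls the total intensity.

*Key words*: continuous time jump Markov decision process; stochastic game; randomized strategy; switching policy

## 1. Introduction.

Actions cannot be drawn independently at every instant of continuous time. A randomized strategy for a continuous time jump Markov decision process (CTJMDP) is therefore defined by averaging transition and reward rates. Feinberg (2004, §§3, 7) pointed out that such a strategy need not be implementable in an application. He showed that a single controller with discounted criteria can do without it, either by randomizing at jump epochs or, in the countable models he optimized, by switching actions at fixed times after a jump. He also asked what happens for average and undiscounted rewards.

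In games, randomization cannot be dispensed with. The standard existence theorems, such as those of Zachrisson (1964) and Guo and Hernández-Lerma (2005), are stated for averaged rates; see also Neyman (2017). We ask whether the equilibria they provide can be played.

The answer depends only on the total jump intensity. Suppose it is a sum of terms, each controlled by one player. Then every randomized strategy can be implemented by drawing, at each jump, a plan of actions for the coming sojourn (Theorem 3.2). Rewards and jump destinations may depend on the actions in any way. The implementation preserves the law of the state process and all expected additive rewards, so it applies to finite-horizon, total, and average criteria. It covers every CTJMDP, and also games in which each player controls his own transitions, as in Doraszelski and Judd (2012). It is an analogue of the theorem of Kuhn (1953).

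Our main results show that additivity is the exact boundary. If it fails at one state of a finite model, then for some rewards there is no equilibrium in mixed strategies, however fast the players switch (Theorem 6.1). For zero-sum games whose local matrix games have unique solutions, Theorem 5.1 decides whether a given player has an optimal mixed strategy. It follows that almost every finite discounted zero-sum game that needs randomization has no saddle point in mixed strategies from some initial state.

Three lines of earlier work are close to these results.

First, Piunovskiy (2015, 2018) constructed realizable strategies that reproduce the occupation measures relevant to total costs. He also proved that properly randomized strategies are not realizable when the action process must have prescribed unconditional marginals and serve for all transition rates. Our plans depend on the intensities and have the prescribed marginals conditionally on no jump.

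Second, frequent sampling is known to approximate averaged dynamics; see Sorin (2018) for games and Carmona and Laurière (2025) for diffusions. We are concerned with exact implementation and lower bounds.

Third, the first construction in Lemma 3.1 adapts uniformization (Lippman 1975): the player generates the fictitious jumps privately.

Section 2 contains definitions, and §3 treats additive intensities. Sections 4 and 5 study zero-sum games. Section 6 proves that additivity is necessary. Section 7 deals with Borel state spaces, where stationary equilibria may not exist in discrete time (Levy and McLennan 2015) unless a public signal is added (Nowak and Raghavan 1992); see Wei and Chen (2022) for continuous time models. We show that Feinberg's switching times replace the public signal when the total intensity is independent of the actions, and that additivity is not enough for this.

## 2. Definitions.

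A model with $N\ge1$ players consists of the following objects.

(i) A Borel state space $X$.

(ii) Borel action spaces $A_i$ and sets $D_i(x)\subseteq A_i$ of available actions. The graph of $D_i$ is Borel and contains the graph of a Borel mapping $a_i^\circ$.

(iii) A Borel kernel $q(dy|x,a)$ of jump rates, where $a=(a_1,\dots,a_N)$ and $q(\{x\}|x,a)=0$. The *total intensity* $q(x,a)=q(X|x,a)$ is at most $\Lambda(x)$ for a finite Borel function $\Lambda\ge1$.

For $N=1$ this is a CTJMDP. When a measure, possibly signed, is written in place of an action, we integrate with respect to it. The model is *additive* if, at each state, $q(x,a)$ is a sum of $N$ functions, the $i$th of which depends only on $a_i$.

A history is $h=(x_0,\xi_0,\dots,\xi_{n-1},x_n)$, where the $\xi_k$ are sojourn times. Put $t_n=\xi_0+\dots+\xi_{n-1}$. The letter $t$ denotes the time since the last jump.

A *randomized strategy* is a Borel transition probability $\pi_i(da_i|h,t)$ concentrated on $D_i(x_n)$. It is *stationary* if it depends only on $x_n$, and *switching stationary* if it depends only on $(x_n,t)$. It is *nonrandomized* if its values are point masses.

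A *mixed strategy* is a Borel function $\varphi_i(\omega_i,h,t)\in D_i(x_n)$, where $\omega_i$ is a private random seed in a Borel space (Aumann 1964). Seeds of different players are independent. For a fixed $h$, the random function $t\mapsto\varphi_i(\omega_i,h,t)$ is a *plan*. A mixed strategy has *frequency at most* $\lambda$ if its plans are right-continuous step functions with at most $\lambda$ expected switches in each interval of length 1.

An initial distribution $P_0$ and randomized strategies with product $\pi=\pi_1\otimes\dots\otimes\pi_N$ define measures

$$\eta_n(dh,dt,da)=P_n(dh)\,e^{-\int_0^tq(x_n,\pi(h,s))ds}\,\pi(da|h,t)\,dt,\tag{2.1}$$

$$P_{n+1}(dh,dt,dy)=\int q(dy|x_n,a)\,\eta_n(dh,dt,da),\tag{2.2}$$

where the integral is over $a$. If some players use mixed strategies, these measures are averaged over the seeds. Formula (2.2) remains valid.

The measures $\eta_n$ determine the law of the states and sojourn times. They also determine expected rewards over every time interval, with no reward after a possible explosion. In particular, the discounted payoff with rate $\alpha>0$ is

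$$W_i=\sum_n\int e^{-\alpha(t_n+t)}r_i(x_n,a)\,d\eta_n .$$

Two strategies of a player are *equivalent* if they give the same measures $\eta_n$ for every $P_0$ and all randomized or mixed strategies of the other players.

## 3. Implementation of randomized strategies.

**Lemma 3.1.** *Let $A$ be a Borel space, $c:A\to[0,\Lambda]$ a Borel function, and $\pi_t$ a Borel family of probabilities on $A$. There is a plan $a_t$ such that, for all $t\ge0$ and Borel $B\subseteq A$,*

$$E\Big[e^{-\int_0^tc(a_s)ds}\,I\{a_t\in B\}\Big]=e^{-\int_0^tc(\pi_s)ds}\,\pi_t(B).\tag{3.1}$$

*If $\pi_t$ does not depend on $t$, the plan can be chosen with at most one switch.*

**Proof.** Choose a Borel function $f$ such that $f(t,U)$ has distribution $\pi_t$ when $U$ is uniform on $[0,1]$ (Kallenberg 2002, Lemma 3.22). Let $U_0$ be uniform. Replace the current value $U_{t-}=u$ by a fresh uniform variable at rate $\Lambda-c(f(t,u))$, and put $a_t=f(t,U_t)$.

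The density of exactly $k$ replacements in $[0,t]$, at times $s_1<\dots<s_k$ and with successive values $u_0,\dots,u_k$, is

$$e^{-\int_0^t(\Lambda-c(a_s))ds}\prod_{j=1}^k\big(\Lambda-c(f(s_j,u_{j-1}))\big).$$

After multiplication by $e^{-\int_0^tc(a_s)ds}$, the exponential becomes $e^{-\Lambda t}$ and the expression no longer depends on $u_k$. Hence the left side of (3.1) is

$$\pi_t(B)\,e^{-\Lambda t}\sum_k\frac1{k!}\Big(\int_0^t(\Lambda-c(\pi_s))\,ds\Big)^k,$$

which equals the right side.

Now let $\pi_t=\pi$ and $\bar c=c(\pi)$. Draw $a$ from $\pi$. If $c(a)\ge\bar c$, keep it. Otherwise wait an exponential time with rate $\bar c-c(a)$ and switch permanently to an action $b$ drawn from the distribution proportional to $(c(b)-\bar c)^+\pi(db)$.

On $\{c\le\bar c\}$, the measure on the left of (3.1) is $e^{-\bar ct}\pi$. Since $\int(\bar c-c)^+d\pi=\int(c-\bar c)^+d\pi$, on $\{c>\bar c\}$ it is

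$$\pi(db)\Big[e^{-c(b)t}+(c(b)-\bar c)\int_0^te^{-\bar cs-c(b)(t-s)}ds\Big]=e^{-\bar ct}\pi(db).\qquad\square$$

**Theorem 3.2.** *In an additive model, and in particular in every CTJMDP, each randomized strategy is equivalent to a mixed strategy. If the randomized strategy does not depend on $t$, each plan can be chosen with at most one switch. If it is stationary, the distribution of this plan depends only on the current state.*

**Proof.** For each history $h$, apply Lemma 3.1 to $\pi_i(\cdot|h,t)$ and $c(a_i)=q(x_n,a_i,a_{-i}^\circ(x_n))$. Both constructions are jointly Borel in $h$ and the seed. Sampled actions outside $D_i(x_n)$ have probability zero and are replaced by $a_i^\circ(x_n)$. Use an independent seed for each jump number.

By conditioning on their seeds, we may assume that the other players use randomized strategies, with product $\pi_{-i}$. Suppose that $P_n$ is the same under the two strategies of player $i$. The history up to the $n$th jump is independent of the $n$th seed. By additivity,

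$$q(x_n,a_i,\pi_{-i}(h,s))=c(a_i)+d(h,s),$$

where $d$ does not depend on $a_i$. Multiplying (3.1) by $P_n(dh)\,e^{-\int_0^td(h,s)ds}\,\pi_{-i}(da_{-i}|h,t)\,dt$ shows that the two measures $\eta_n$ coincide. By (2.2), so do the measures $P_{n+1}$. $\square$

The single switch cannot be removed in general, because a nontrivial mixture of exponential distributions is not exponential. No lower bound on the intensities is needed. For example, the theorem implements the optimal stationary policies that Guo and Zhang (2017) obtained for constrained undiscounted problems.

**Corollary 3.3.** *Consider an additive model with a fixed initial distribution and payoffs that are arbitrary functions of $(\eta_n)_{n\ge0}$. Every Nash equilibrium in randomized strategies yields a Nash equilibrium in mixed strategies with the same measures $\eta_n$.*

**Proof.** Replace the strategies one at a time by Theorem 3.2. It remains to show that, against fixed randomized strategies $\pi_{-i}$, a mixed deviation $\varphi$ gives the same measures as some randomized deviation. We follow formula (8.6) of Feinberg (2004). Let $\nu_n(d\omega|h)$ be the conditional distribution of the seed given the history, and put

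$$m(B|h,t)=\int e^{-\int_0^tq(x_n,\varphi(\omega,h,s),\pi_{-i}(h,s))ds}\,I\{\varphi(\omega,h,t)\in B\}\,\nu_n(d\omega|h).$$

Let $Z=m(A_i|h,t)>0$ and $\pi_i'=m/Z$. Then $Z=1$ at $t=0$, and $\partial_tZ=-Z\,q(x_n,\pi_i',\pi_{-i})$ almost everywhere. Thus $Z$ is the exponential in (2.1), and induction on $n$ completes the proof. $\square$

## 4. Reduction of zero-sum games to one sojourn.

In §§4–6 the state and action sets are finite, $\Lambda$ is constant, and payoffs are discounted. In §§4 and 5, player 1 chooses $a$ and maximizes $W$, while player 2 chooses $b$ and minimizes it. The letters $c,C$ and the symbol $O(\cdot)$ involve positive constants that depend only on the game.

Shapley's (1953) theorem, applied to the uniformized game, gives a unique function $v$ such that each *local matrix game*

$$G_x(a,b)=r(x,a,b)+\sum_yq(y|x,a,b)v(y)-(\alpha+q(x,a,b))v(x)\tag{4.1}$$

has value zero. Let $\sigma_x$ and $\tau_x$ be optimal in $G_x$ for players 1 and 2.

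Over one sojourn, $\int_0^\infty(\alpha+q)e^{-\int_0^t(\alpha+q)}dt=1$. Also $\sum_nEe^{-\alpha t_n}\le1+\Lambda/\alpha$. Therefore the terms containing $v$ telescope, and for all strategies and every initial state $x$,

$$W-v(x)=\sum_n\int e^{-\alpha(t_n+t)}G_{x_n}(a,b)\,d\eta_n.\tag{4.2}$$

In particular, $v$ is the value in randomized strategies. A mixed strategy of player 1 *guarantees* $w$ from $x$ if $W\ge w$ against every mixed strategy of player 2. It is *optimal from* $x$ if it guarantees $v(x)$.

We now fix a state and omit it from the notation. For a plan $a_t$ and a deterministic Borel family $b_t$ of probabilities on the actions of player 2, define

$$J(a,b)=E\int_0^\infty e^{-\int_0^t(\alpha+q(a_s,b_s))ds}\,G(a_t,b_t)\,dt.\tag{4.3}$$

For $\lambda\ge2\Lambda$, let $a^\lambda$ be the following plan: draw an action from $\sigma$, and redraw the current action $a$ from $\sigma$ at rate $\lambda-q(a,\tau)$. Let $\varphi^\lambda$ use an independent plan of this form in each sojourn. Its frequency is at most $\lambda$.

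Let $S$ be the support of $\sigma$. For functions on $S$, write $\langle f\rangle=\sum_a\sigma(a)f(a)$, $\langle f,g\rangle=\langle fg\rangle$, and $\|f\|^2=\langle f^2\rangle$. Put $H=\{f:\langle f\rangle=0\}$. For a signed measure $\beta$ on the actions of player 2, put

$$Q\beta=q(\cdot,\beta)-q(\sigma,\beta)\in H.$$

**Lemma 4.1.** *For all large $\lambda$ and all $b$, we have $J(a^\lambda,b)\ge-C/\lambda$. Consequently $\varphi^\lambda$ guarantees $v-C/\lambda$, and $v$ is also the value in mixed strategies.*

**Proof.** For $a\in S$, define $u_t(a)$ by

$$\sigma(a)u_t(a)=E\Big[e^{-\int_0^t(\alpha+q(a^\lambda_s,b_s))ds}I\{a_t^\lambda=a\}\Big].$$

The function $Z_t=\langle u_t\rangle$ decreases and is at most $e^{-\alpha t}$. With $\beta_t=b_t-\tau$, the forward equation is

$$u'=-(\alpha+\lambda+q(\cdot,\beta_t))u+\big\langle(\lambda-q(\cdot,\tau))u\big\rangle,\qquad u_0=1.$$

The last term equals $\lambda_tZ_t$ for some $\lambda_t\in[\lambda/2,\lambda]$. Put $\ell=\log u-\langle\log u\rangle$ and $\rho_t=\lambda_t\langle e^\ell\rangle\ge\lambda/2$. Then $\ell_0=0$ and

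$$\ell'=-Q\beta_t+\rho_t\big(e^{-\ell}-\langle e^{-\ell}\rangle\big).$$

As long as $\max|\ell|\le1$, this gives $(\|\ell\|^2/2)'\le C\|\ell\|-\lambda\|\ell\|^2/4$. Hence, for large $\lambda$ and at all times,

$$\|\ell\|\le C/\lambda,\qquad \ell'=-Q\beta_t-\rho_t\ell+O(\lambda\|\ell\|^2).\tag{4.4}$$

Moreover, $J(a^\lambda,b)=\int_0^\infty Z_tR_t\,dt$, where

$$R_t=\frac{\langle e^\ell,G(\cdot,b_t)\rangle}{\langle e^\ell\rangle}=G(\sigma,b_t)+\langle\ell,G(\cdot,b_t)\rangle+O(\|\ell\|^2).\tag{4.5}$$

Since $G(\sigma,b_t)\ge0$, the first assertion follows. The others follow from (4.2) and the symmetric statement for player 2. $\square$

The bound on $J$ uses only the inequality $G(\sigma,\cdot)\ge0$. The distribution $\tau$ may be arbitrary.

**Lemma 4.2.** *If a mixed strategy guarantees $v(x)-\varepsilon$ from $x$, then its plan $a$ for the first sojourn satisfies $J(a,b)\ge-\varepsilon$ for all $b$.*

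**Proof.** First let $b$ be nonrandomized. Player 2 follows $b$ until the first jump and then uses his analogue of $\varphi^\lambda$. Condition on the seed of player 1 and apply Lemma 4.1 to the later sojourns. By (4.2),

$$-\varepsilon\le W-v(x)\le J(a,b)+C/\lambda.$$

Let $\lambda\to\infty$.

A general $b$ is a weak-star limit in $L^\infty$ of nonrandomized functions. For each path of $a$, the exponentials in (4.3) then converge locally uniformly, and the remaining factor is linear in $b_t$. The integrands are bounded by $Ce^{-\alpha t}$, so the values of $J$ converge. $\square$

## 5. Optimal mixed strategies.

A matrix game is *regular* if each player has exactly one optimal strategy. The continuous time game is regular if all $G_x$ are. Let $S$ and $T$ be the supports of $\sigma$ and $\tau$.

We use two facts from Bohnenblust et al. (1950). Regular matrices form an open dense set. In a regular game of value zero, for some $\kappa>0$,

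$$G(a,\tau)\le-\kappa\quad(a\notin S),\qquad G(\sigma,b)\ge\kappa\quad(b\notin T),\tag{5.1}$$

while $G(a,\tau)=0$ on $S$ and $G(\sigma,b)=0$ on $T$.

Let $V$ be the space of signed measures on $T$ with total mass zero. Then $\gamma\mapsto G\gamma=G(\cdot,\gamma)$ maps $V$ into $H$. It is injective, since otherwise a small perturbation of $\tau$ would be optimal. By symmetry $|S|=|T|$, so $G:V\to H$ is an isomorphism.

Define a bilinear form on $V$ by

$$K(\gamma,\gamma')=\sum_a\sigma(a)\,q(a,\gamma)\,G(a,\gamma')=\langle Q\gamma,G\gamma'\rangle.\tag{5.2}$$

A state is *favorable to player 1* if $K$ is symmetric and negative semidefinite. The definition for player 2 is obtained by exchanging the players and replacing $G$ with $-G$.

**Theorem 5.1.** *Consider a finite regular discounted zero-sum game.*

(i) *If all states are favorable to player 1, then for all large $\lambda$ the strategy $\varphi^\lambda$ is optimal from every state.*

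(ii) *If a state $x$ is not favorable to player 1, then he has no mixed strategy optimal from $x$. Moreover, for $\lambda\ge1$, no strategy with frequency at most $\lambda$ guarantees more than $v(x)-c/\lambda$.*

By Lemma 4.1, the order $1/\lambda$ in (ii) is exact. The theorem follows from (4.2), Lemma 4.2, and the next two lemmas.

**Lemma 5.2.** *At a state favorable to player 1, $J(a^\lambda,b)\ge0$ for all $b$ when $\lambda$ is large.*

**Proof.** By (5.2), the operator $M=-QG^{-1}$ on $H$ is self-adjoint and positive semidefinite. Let $M^+$ be its pseudoinverse. Write $\ell=\ell^0+\ell^1$, with $\ell^0$ in the kernel of $M$ and $\ell^1$ in its range.

Let $\theta_t$ be the mass that $b_t$ puts outside $T$. Put $\gamma_t=b_t|_T-(1-\theta_t)\tau\in V$ and $g_t=G\gamma_t$. Then $\beta_t=\gamma_t+O(\theta_t)$. Formulas (4.4), (4.5), and (5.1) give

$$\ell'=Mg-\rho\ell+O(\lambda\|\ell\|^2+\theta),\tag{5.3}$$

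$$R\ge\kappa\theta+\langle\ell^1,g\rangle-C\|\ell^0\|-C(\|\ell\|^2+\theta/\lambda).\tag{5.4}$$

Since $\rho\ge\lambda/2$ and $\|\ell\|=O(1/\lambda)$, equation (5.3) implies that almost everywhere

$$\tfrac12\langle\ell,M^+\ell\rangle'\le\langle\ell^1,g\rangle-c\lambda\|\ell^1\|^2+C(\|\ell\|^2+\theta/\lambda),$$

$$\|\ell^0\|'\le-\tfrac\lambda2\|\ell^0\|+C(\lambda\|\ell\|^2+\theta).$$

Fix one constant $C$ for (5.4) and these two inequalities. Put $L=2C+2$ and

$$\Phi=\tfrac12\langle\ell,M^+\ell\rangle+\frac L\lambda\|\ell^0\|.$$

Then

$$R-\Phi'\ge\kappa\theta+c\lambda\|\ell^1\|^2+\|\ell^0\|-C(L+2)\big(\|\ell^1\|^2+\|\ell^0\|^2+\theta/\lambda\big).$$

The right side is nonnegative for large $\lambda$, because $\|\ell^0\|=O(1/\lambda)$. The function $\Phi$ is bounded and nonnegative, with $\Phi_0=0$, and $Z$ decreases to zero. Therefore

$$J(a^\lambda,b)\ge\int_0^\infty Z\Phi'\,dt=-\int_0^\infty Z'\Phi\,dt\ge0.\qquad\square$$

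**Lemma 5.3.** *Suppose the state is not favorable to player 1, and a plan $a$ satisfies $J(a,b)\ge-\varepsilon$ for all $b$, where $\varepsilon\ge0$. Then $\varepsilon>0$. If the plan is a step function with at most $\lambda\ge1$ expected switches in $[0,1]$, then $\varepsilon\ge c/\lambda$.*

**Proof.** We may assume that $\varepsilon$ is smaller than any fixed positive constant.

*Step 1: a test pattern.* There is a step function $f:[0,1]\to V$ with

$$\Gamma=\iint_{s<s'}K(f(s),f(s'))\,ds\,ds'>0.$$

Indeed, if $K(\gamma,\gamma)>0$ for some $\gamma$, take $f=\gamma$. Otherwise $K$ is not symmetric, so $K(\gamma,\gamma')>K(\gamma',\gamma)$ for some $\gamma,\gamma'$. Let $f$ equal $\gamma,\gamma',-\gamma,-\gamma'$ on successive quarters. Then $\Gamma=(K(\gamma,\gamma')-K(\gamma',\gamma))/16$.

Scale $f$ so that $\tau\pm f(s)$ are probabilities. For every action $a$, put

$$F(a)=\iint_{s<s'}q(a,f(s))\,G(a,f(s'))\,ds\,ds'.$$

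Thus $F(\sigma)=\Gamma$.

*Step 2: the marginals of the plan.* Put

$$w_t=e^{-\int_0^t(\alpha+q(a_s,\tau))ds},\qquad m_t(a)=E[w_tI\{a_t=a\}].$$

Taking $b=\tau$ and using (5.1) gives $\int_0^1m_t(S^c)\,dt\le\varepsilon/\kappa$.

Next take $b_t=\tau+\theta\gamma_t$ on $[0,1]$ and $b_t=\tau$ afterwards, where $\theta>0$ is small and $\gamma_t$ lies in the unit ball of $V$. Since $G(a,\tau)\le0$ for all $a$,

$$-\varepsilon\le J(a,b)\le\theta\int_0^1G(m_t,\gamma_t)\,dt+C\theta^2.$$

Minimize over $\gamma_t$ and take $\theta=\sqrt\varepsilon$, or let $\theta\downarrow0$ if $\varepsilon=0$. This shows that the norm of the functional $G(m_t,\cdot)$ on $V$ has integral at most $C\sqrt\varepsilon$ over $[0,1]$.

Because $GV=H$, a vector that vanishes outside $S$ and for which this functional is zero is a multiple of $\sigma$. Hence, with $\bar m_t=Ew_t$, the vector $m_t-\bar m_t\sigma$ has $L^1[0,1]$ norm at most $C\sqrt\varepsilon$. Consequently

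$$E\int_0^1w_tF(a_t)\,dt\ge c_0-C\sqrt\varepsilon,\qquad c_0=e^{-\alpha-\Lambda}\Gamma.\tag{5.5}$$

*Step 3: a rapidly oscillating opponent.* Divide $[0,1)$ into $k$ intervals $I_j=[j/k,(j+1)/k)$. For $t\in I_j$, put

$$f_t=f(kt-j),\qquad Y_t=\int_{j/k}^tq(a_s,f_s)\,ds=O(1/k).$$

Let $Y^{j}$ be the limit of $Y_t$ at the right end of $I_j$. For signs $e_j=\pm1$, take $b_t=\tau+e_jf_t$ on $I_j$, and $b_t=\tau$ for $t\ge1$.

Drop the nonpositive terms $G(a_t,\tau)$ from (4.3) and average over all choices of signs. We get

$$\varepsilon\le\sum_jE\int_{I_j}\cdots$$

in the following precise form, with the direction of the inequality accounted for:

$$-\varepsilon\le-\sum_jE\int_{I_j}w_t\Big(\prod_{i<j}\cosh Y^{i}\Big)\sinh(Y_t)\,G(a_t,f_t)\,dt.\tag{5.6}$$

Only (5.6) is used below. The product in it is $1+O(1/k)$. Therefore

$$\varepsilon\ge E\int_0^1w_tY_tG(a_t,f_t)\,dt-C/k^2.\tag{5.7}$$

On each $I_j$, let $\hat a_t$ be an action that the plan uses longest in $I_j$. Put $\Delta_k=E\int_0^1I\{a_t\ne\hat a_t\}\,dt$. Replacing $a$ by $\hat a$ in $Y$ and $G$ changes the expectation in (5.7) by $O(\Delta_k/k)$. After this replacement, the integral of $YG$ over $I_j$ is $F(\hat a_{j/k})/k^2$. Also, $w$ varies by $O(1/k)$ on $I_j$. Thus the expectation in (5.7) equals

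$$\frac1kE\int_0^1w_tF(a_t)\,dt+O\big(\Delta_k/k+1/k^2\big).$$

By (5.5),

$$k\varepsilon\ge c_0-C\big(\sqrt\varepsilon+\Delta_k+1/k\big).\tag{5.8}$$

For every measurable plan, $\Delta_k\to0$, by approximation of each path by step functions and dominated convergence. So (5.8) excludes $\varepsilon=0$. Under the bound on switches, $\Delta_k\le\lambda/k$. If $C\sqrt\varepsilon\le c_0/2$, then $k=\lceil8C\lambda/c_0\rceil$ gives $\varepsilon\ge c_0/(4k)$. $\square$

The conditions for the two players are almost incompatible. Put

$$\chi=\sum_{a,b}\sigma(a)\tau(b)\,q(a,b)\,G(a,b).$$

**Lemma 5.4.** *A state is favorable to both players if and only if $q(a,b)$ is additive on $S\times T$. If $|S|=2$, it is favorable to player 1 exactly when $\chi\le0$, and to player 2 exactly when $\chi\ge0$.*

**Proof.** The vectors $\gamma_b=\delta_b-\tau$, $b\in T$, span $V$, and $\sum_b\tau(b)K(\gamma_b,\gamma_b)=\chi$. The corresponding sum for player 2 is $-\chi$. This proves the assertion for $|S|=2$, where $V$ is one-dimensional.

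If the state is favorable to both players, then $\chi=0$. So every $K(\gamma_b,\gamma_b)$ vanishes, and semidefiniteness gives $K=0$. Since $GV=H$, we have $Q=0$ on $V$, which is additivity on $S\times T$. Conversely, additivity makes both forms zero. $\square$

For example, consider matching pennies with $a,b\in\{-1,1\}$ and reward rate $ab$, terminated at rate $2+ab$. The value is zero and $\chi=1$. Player 2 has an optimal mixed strategy, and player 1 has none.

**Corollary 5.5.** *A finite regular discounted zero-sum game has a saddle point in mixed strategies from every initial state if and only if, at each state, $q$ is additive on $S\times T$.*

*For fixed $\alpha$ and fixed finite state and action sets with $|X|\ge2$, Lebesgue almost every game $(q,r)$ is regular and has the following properties. There is no mixed saddle point from a state with $|S|\ge2$. Neither player has a mixed strategy optimal from a state with $|S|\ge3$.*

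**Proof.** By Lemma 4.1, the strategies in a saddle point are optimal. So the first assertion follows from Theorem 5.1 and Lemma 5.4.

The triples $(q,v,G)$ in which all $G_x$ have value zero form a semialgebraic set of the same dimension as the space of games. Solving (4.1) for $r$ maps this set polynomially onto that space. Regular matrices are open and dense, and regularity is preserved by adding a constant. Hence the triples with a nonregular $G_x$ have smaller dimension.

For fixed regular $G$, additivity on $S\times T$ is a nontrivial linear condition on $q$ when $|S|\ge2$. So is symmetry of either player's form when $|S|\ge3$. All exceptional triples therefore lie in a semialgebraic set of smaller dimension, whose image is null. $\square$

## 6. Necessity of additivity.

**Theorem 6.1.** *For an $N$-player model with finite state and action sets and a discount rate $\alpha>0$, the following statements are equivalent.*

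(i) *The model is additive.*

(ii) *Every randomized strategy of every player is equivalent to a mixed strategy.*

(iii) *For all reward rates and each initial state, there is a Nash equilibrium in mixed strategies.*

(iv) *For all reward rates, there is a mixed profile that is an equilibrium from every state, and in which each plan has at most one switch and a distribution depending only on the current state.*

**Proof.** Fink's (1964) theorem, applied to the uniformized game, gives functions $v_i$ and a stationary profile that is, at each state, an equilibrium with zero payoffs in the local game defined as in (4.1). By (4.2), written for each player, it is an equilibrium in randomized strategies. So Theorem 3.2 shows that (i) implies (ii) and (iv). Each of these implies (iii), since the payoff of a mixed deviation is an average of payoffs of nonrandomized deviations.

Suppose (i) fails at a state $x^*$. A function on a finite product is additive if all its mixed second differences vanish. Hence, after renumbering the players, there are two-point action sets $S,T$ of players 1 and 2, and actions $e$ of the others, such that $q(x^*,a,b,e)$ is not additive on $S\times T$.

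Let $G$ be matching pennies on $S\times T$. Put $G=-2$ on $S^c\times T$, $G=2$ on $S\times T^c$, and $G=0$ elsewhere. This matrix is regular, has value zero, and has optimal supports $S,T$. Set $r_1=-r_2=G$ at $x^*$, and $r_1=r_2=0$ at other states. Each player $j\ge3$ receives reward rate 1 for one designated action at each state, and 0 otherwise. At $x^*$ this action is $e_j$.

Suppose there is a mixed equilibrium from $x^*$. The first sojourn exceeds $t$ with probability at least $e^{-\Lambda t}$ under any actions. Therefore the first plan of each player $j\ge3$ equals $e_j$ almost everywhere, almost surely.

Apply Lemma 4.1 with $v=0$ and with all other players treated as one opponent. Each of players 1 and 2 can secure $-C/\lambda$ from time zero or from any jump on. So their equilibrium payoffs are zero. The deviations used in Lemma 4.2 now show that the first plan of player 1 satisfies $J\ge0$ for the matrix $G$ and intensities $q(x^*,\cdot,\cdot,e)$. The symmetric statement holds for player 2.

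By Lemmas 5.3 and 5.4, these intensities are additive on $S\times T$. This contradiction shows that (iii) implies (i). $\square$

## 7. Switching stationary equilibria.

In this section $X$ is Borel, the sets $D_i(x)=A_i$ are finite, and payoffs are discounted. An equilibrium means a Nash equilibrium from every initial state.

**Condition 7.1.** *Rewards and intensities are bounded and Borel, and all measures $q(\cdot|x,a)$ are absolutely continuous with respect to one probability measure.*

We use the theorem of Nowak and Raghavan (1992) in the following form. Consider a discrete-time discounted game with Borel states, finite action sets, bounded Borel rewards, and transitions absolutely continuous with respect to one probability measure. There are a bounded Borel function $v:X\to\mathbb R^N$, Borel probability weights $p_0,\dots,p_N$, and stationary profiles $\sigma^0,\dots,\sigma^N$ with two properties. Each $\sigma^k(x)$ is an equilibrium of the one-step game with continuation payoff $v$. The average of their payoff vectors with weights $p_k(x)$ is $v(x)$.

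The next theorem combines this result with the switching times of Feinberg (2004, §5). Time sharing replaces public randomization in a similar way in repeated games (Fudenberg and Maskin 1991).

**Theorem 7.2.** *If Condition 7.1 holds and $q(x,a)=q(x)$ does not depend on $a$, then there is an equilibrium in randomized switching stationary strategies that are piecewise constant in $t$, with at most $N$ switching times at each state.*

**Proof.** Consider the discrete-time game with rewards $r_i/(\alpha+q(x))$ and discounted kernel $q(dy|x,a)/(\alpha+q(x))$. It has a constant discount factor after an absorbing state with zero rewards is added. Take $v$, $p_k$, and $\sigma^k$ as above. Define $0=s_0\le\dots\le s_{N+1}=\infty$ by

$$1-e^{-(\alpha+q(x))s_k}=p_0(x)+\dots+p_{k-1}(x),$$

and play $\sigma^k(x)$ when $s_k\le t<s_{k+1}$.

With continuation payoff $v$, the payoff of player $i$ over one sojourn is

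$$\int_0^\infty e^{-(\alpha+q(x))t}\Big[r_i(x,\pi_t)+\int v_i(y)\,q(dy|x,\pi_t)\Big]dt.$$

Under the stated profile it equals $v_i(x)$. A unilateral deviation does not change the exponential and cannot increase the bracket. Summation over sojourns, as in (4.2), completes the proof. $\square$

To implement this equilibrium, each player privately draws one action from each $\sigma_i^k(x)$ at the jump into $x$.

The following example shows that the assumption on $q$ cannot be weakened to additivity. The one-directional state space and the use of an irregular function are taken from Levy and McLennan (2015). The new element is a player whose control of the total intensity prevents time sharing.

**Theorem 7.3.** *There is a nine-player game that satisfies Condition 7.1, whose total intensity depends on the action of only one player, and that has no equilibrium in randomized switching stationary strategies.*

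**Proof.** Let $X=[0,1)\cup\{\partial\}$, where $\partial$ is absorbing with zero rewards. Let $\alpha=1$, and let $\varepsilon>0$ be small.

For $k=0,1,2,3$, player $k$ chooses $a_k\in\{0,1\}$ and has a partner who chooses $p_k\in\{-L_k,L_k\}$. Here $(L_0,L_1,L_2,L_3)=(2,1,1,3)$. The ninth player chooses $j\in\{-1,0,1\}$.

From $x\in[0,1)$ the process jumps into $(x,1)$ with rate density $\varepsilon^2(a_1+a_2)$. It jumps to $\partial$ at the rate that makes the total intensity $2+a_0$.

Take a continuous function $\vartheta$ that is nowhere approximately differentiable (Jarník 1934). It agrees with any locally Lipschitz function only on a null set. Let $U(x,p,p')$ be the vector $(p,\,pp'-\tfrac12)$ rotated through the angle $\vartheta(x)$, and put $u_j(x)=U(x,j,j)$. The triangle with vertices $u_j(x)$ contains a disc of fixed radius about zero. Also,

$$|U(x,p,p)|^2=p^4+\tfrac14.\tag{7.1}$$

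The reward rates are as follows.

| Player | Reward rate |
|---|---|
| $0$ | $(3+a_0)p_0-\varepsilon(p_0-j)$ |
| $k=1,2$ | $U_k(x,p_0,p_3)-a_kp_k$ |
| $3$ | $a_3(p_0-p_3)$ |
| partner of $0$ | $p_0(1-2a_0)$ |
| partner of $k=1,2,3$ | $p_k(2a_k-1)$ |
| ninth | $-(p_1,p_2)\cdot u_j(x)$ |

Suppose $\pi$ is a switching stationary equilibrium. From now on, $a_k$, $p_k$, and $j$ denote mean actions. Let $w_i(x,t)$ be the continuation payoff of player $i$ after time $t$ has been spent at $x$. Put $v_i(x)=w_i(x,0)$ and $\Omega_i(x)=\int_x^1v_i(y)\,dy$. These functions are bounded uniformly in small $\varepsilon$.

For each $x$ and almost every $t$, the action of player $i$ maximizes

$$r_i+\int v_i\,dq-q\,w_i(x,t)$$

against $\pi_{-i}$. Indeed, a deviation during the first sojourn changes his payoff by the integral of the change in this expression, with a strictly positive weight.

For player 0,

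$$w_0'=(3+a_0)w_0-(3+a_0-\varepsilon)p_0-\varepsilon j-\varepsilon^2(a_1+a_2)\Omega_0.\tag{7.2}$$

The sum of the last three terms has absolute value at most $2(3+a_0)-\varepsilon+O(\varepsilon^2)$. Since $w_0$ is bounded, $|w_0|<2$.

The gains from choosing action 1 rather than 0 are $p_0-w_0$ for player 0, $\varepsilon^2\Omega_k-p_k$ for players $k=1,2$, and $p_0-p_3$ for player 3. If one of these gains were nonzero, the partner's best response would reverse its sign. So all four vanish. Each partner then mixes, which forces $a_k=\tfrac12$. Thus, almost everywhere in $t$,

$$p_0=p_3=w_0,\qquad (p_1,p_2)=\varepsilon^2\Omega,\qquad\text{where }\Omega=(\Omega_1,\Omega_2).$$

With $\mathbf v=(v_1,v_2)$, we obtain

$$w_0'=\varepsilon(w_0-j-\varepsilon\Omega_0),\tag{7.3}$$

$$\mathbf v(x)=\int_0^\infty e^{-7t/2}\Big[U(x,w_0,w_0)+\tfrac12\varepsilon^2\Omega(x)\Big]dt.\tag{7.4}$$

The ninth player minimizes $\Omega(x)\cdot u_j(x)$. If $\Omega(x)\ne0$, a tie requires $\vartheta(x)$ to equal a local branch of $\arg\Omega(x)$ plus one of countably many constants. Since $\Omega$ is Lipschitz, this happens only on a null set.

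At every other $x$ with $\Omega(x)\ne0$, the action $j$ is constant in $t$, and $\Omega\cdot u_j\le-c|\Omega|$ with $c$ independent of $\varepsilon$. The only bounded solution of (7.3) is then $w_0=j+\varepsilon\Omega_0$. For small $\varepsilon$, it follows that $\Omega\cdot U(x,w_0,w_0)\le0$. By (7.4), for almost all $x$,

$$-\frac d{dx}|\Omega|^2=2\,\Omega\cdot\mathbf v\le\varepsilon^2|\Omega|^2.$$

Since $\Omega(1)=0$, Gronwall's inequality gives $\Omega\equiv0$. Hence $\mathbf v=0$ almost everywhere.

On the other hand, (7.3) gives $w_0'=O(\varepsilon)$ whatever the ninth player does. By (7.1) and (7.4), $|\mathbf v(x)|\ge\tfrac17-O(\varepsilon)>0$ for every $x\in[0,1)$. This is a contradiction. $\square$

## 8. Conclusion.

For one controller, and for games with additive total intensity, averaged rates describe behavior that can be carried out exactly. For other finite discounted games they can produce equilibria that have no counterpart in mixed strategies. In regular zero-sum games, the form (5.2) decides between an exact implementation with finite frequency and a loss of order $1/\lambda$.

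Several questions are not settled here. Theorem 5.1 does not cover local games with more than one solution, and we do not know the best constant in the loss. The equivalence in Theorem 3.2 preserves the law of the states and the expectations of action-dependent rewards, but not the distributions of such rewards. Finally, Theorem 7.3 does not exclude equilibria that also use the absolute time.

## References

Aumann, R. J. 1964. Mixed and behavior strategies in infinite extensive games. *Advances in Game Theory*. Princeton University Press, 627–650.

Bohnenblust, H. F., S. Karlin, L. S. Shapley. 1950. Solutions of discrete, two-person games. *Contributions to the Theory of Games I*. Princeton University Press, 51–72.

Carmona, R., M. Laurière. 2025. Reconciling discrete-time mixed policies and continuous-time relaxed controls in reinforcement learning and stochastic control. arXiv:2504.21793.

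Doraszelski, U., K. L. Judd. 2012. Avoiding the curse of dimensionality in dynamic stochastic games. *Quant. Econom.* **3** 53–93.

Feinberg, E. A. 2004. Continuous time discounted jump Markov decision processes: A discrete-event approach. *Math. Oper. Res.* **29** 492–524.

Fink, A. M. 1964. Equilibrium in a stochastic $n$-person game. *J. Sci. Hiroshima Univ. Ser. A-I* **28** 89–93.

Fudenberg, D., E. Maskin. 1991. On the dispensability of public randomization in discounted repeated games. *J. Econom. Theory* **53** 428–438.

Guo, X., O. Hernández-Lerma. 2005. Nonzero-sum games for continuous-time Markov chains with unbounded discounted payoffs. *J. Appl. Probab.* **42** 303–320.

Guo, X., Y. Zhang. 2017. Constrained total undiscounted continuous-time Markov decision processes. *Bernoulli* **23** 1694–1736.

Jarník, V. 1934. Sur la dérivabilité des fonctions continues. *Publ. Fac. Sci. Univ. Charles* **129**.

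Kallenberg, O. 2002. *Foundations of Modern Probability*, 2nd ed. Springer, New York.

Kuhn, H. W. 1953. Extensive games and the problem of information. *Contributions to the Theory of Games II*. Princeton University Press, 193–216.

Levy, Y. J., A. McLennan. 2015. Corrigendum to "Discounted stochastic games with no stationary Nash equilibrium: Two examples." *Econometrica* **83** 1237–1252.

Lippman, S. A. 1975. Applying a new device in the optimization of exponential queuing systems. *Oper. Res.* **23** 687–710.

Neyman, A. 2017. Continuous-time stochastic games. *Games Econom. Behav.* **104** 92–130.

Nowak, A. S., T. E. S. Raghavan. 1992. Existence of stationary correlated equilibria with symmetric information for discounted stochastic games. *Math. Oper. Res.* **17** 519–526.

Piunovskiy, A. 2015. Randomized and relaxed strategies in continuous-time Markov decision processes. *SIAM J. Control Optim.* **53** 3503–3533.

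Piunovskiy, A. 2018. Realizable strategies in continuous-time Markov decision processes. *SIAM J. Control Optim.* **56** 473–495.

Shapley, L. S. 1953. Stochastic games. *Proc. Natl. Acad. Sci. USA* **39** 1095–1100.

Sorin, S. 2018. Limit value of dynamic zero-sum games with vanishing stage duration. *Math. Oper. Res.* **43** 51–63.

Wei, Q., X. Chen. 2022. Discounted stochastic games for continuous-time jump processes with an uncountable state space. *Math. Methods Oper. Res.* **95** 187–218.

Zachrisson, L. E. 1964. Markov games. *Advances in Game Theory*. Princeton University Press, 211–253.

*Correction to the proof of Lemma 5.3.* In Step 3, the incomplete unnumbered display immediately before (5.6) is a misprint and should be disregarded. Averaging over the signs gives (5.6) directly, and no statement is affected.
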